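# Notes on a Simpler Analysis of Enumeration in a Sperner Family Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Nakamura and Kudo [6] on listing the *concepts* of a *Sperner family* by *subconcept queries*. We compare their algorithm EnumSpernerFamily with a plain scan of all subsets, whose correctness is immediate, and show that the two find the same concepts from the same seeds. This yields all their guarantees for the algorithm: early discovery of concepts of small *characteristic dimension*, exact detection of the *VC dimension* of the intersection closure, and the time bound.

## 1 Introduction

Many tasks in data mining ask for all the maximal sets having a property that is inherited by subsets. Maximal frequent itemsets are the standard example. Gunopulos et al. [1] treated such tasks in a common model, in which one can only ask whether a given set has the property. The maximal sets are called *concepts*, and the questions are called *subconcept queries*.

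In this paper, we reprove the main result of Nakamura and Kudo on this model [6, Theorem 11, Corollary 13 and Theorem 14]. Their algorithm EnumSpernerFamily grows seeds of size $i$ into new concepts in its $i$th round. Let $\mathcal C^*$ be the target class on $n$ elements, and let $d$ be the VC dimension of its intersection closure. The result says that each concept $C$ is found by round $d_C$, where $d_C$ is its characteristic dimension, that the algorithm halts exactly after round $d+1$ without being told $d$, and that it takes $O((d+1)|\mathcal C^*|n^{d+1})$ time.

The difficulty is that the algorithm discards candidates, and decides when to halt, by looking at an incomplete list of concepts. In [6], this is handled by a descent through smaller sets and earlier states of the algorithm. We instead delete both the discarding rule and the halting rule. What remains is a scan of all subsets in order of size, which plainly finds every concept in time. One observation about the seeds of the scan then shows that restoring the two rules loses no seed.

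The ingredients have earlier sources. Search in order of size is the levelwise method analyzed by Mannila and Toivonen [3], and growing minimal uncovered sets into concepts is the principle of algorithm ALL_MSS [1]. Our contribution is the comparison argument of Lemma 3. The proof is self-contained and uses no cited result.

## 2 Preliminary

Let $X$ be a set of $n\ge1$ elements. A *concept class* is a non-empty family of subsets of $X$, and its members are *concepts*. It is a *Sperner family* if its members are pairwise incomparable under inclusion.

We fix a Sperner family $\mathcal C^*$ as the target. A *subconcept* is a subset of a member of $\mathcal C^*$, so the target concepts are exactly the maximal subconcepts. The *subconcept query* SubCon$(T)$ tells whether $T$ is a subconcept. As in the analysis of [6], a query is charged unit time.

**Problem 1** *Given $X$ and access to SubCon, list the members of $\mathcal C^*$.*

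The *traces* of a class $\mathcal C$ on $T\subseteq X$ are the sets $T\cap C$ with $C\in\mathcal C$. The class *shatters* $T$ if every subset of $T$ is a trace, in which case it also shatters every subset of $T$. Its *VC dimension* is the largest size of a shattered set.

## 3 Two Measures of Complexity

Both measures are taken from [6]. The *characteristic dimension* $d_C$ of $C\in\mathcal C^*$ is the least size of a set contained in $C$ and in no other member of $\mathcal C^*$. By the Sperner property, $C$ itself is such a set. (In [6] the minimum is taken over the inclusion-minimal such sets, which gives the same number.)

The *intersection closure* $\mathrm{cl}(\mathcal C)$ of a class $\mathcal C$ consists of all intersections of one or more of its members. Throughout, $d$ is the VC dimension of $\mathrm{cl}(\mathcal C^*)$.

The following criterion is Corollary 3 of [6]; a related fact on spanning sets appears in Helmbold, Sloan and Warmuth [2]. We include its proof.

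**Proposition 2** *A set $T$ is shattered by $\mathrm{cl}(\mathcal C)$ if and only if*

*(1) $T\cap C=T$ for some $C\in\mathcal C$, and*

*(2) for each $x\in T$, we have $T\cap C_x=T-\{x\}$ for some $C_x\in\mathcal C$.*

**Proof:** The traces of $\mathrm{cl}(\mathcal C)$ on $T$ are the intersections of one or more traces of $\mathcal C$. The conditions say that $T$ and all the sets $T-\{x\}$ are traces of $\mathcal C$. This is sufficient, since every subset of $T$ is an intersection of some of these sets. It is necessary, since none of these sets is an intersection of strictly larger subsets of $T$. ■

When (1) holds, we say that $T$ is *covered* by $\mathcal C$.

## 4 Enumeration Algorithm

### 4.1 Analysis of Algorithm EnumSpernerFamily

Figure 1 shows the algorithm of [6] together with a procedure Scan, which is used only in the proof. Conditions (1) and (2) always refer to the current value of $\mathcal C$.

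```
EnumSpernerFamily
1: 𝒞 ← {FindOneConcept(∅)};  i ← 0
2: while some i-element subset of X satisfies (1) and (2) do
3:    i ← i + 1
4:    for each i-element subset T of X do
5:       if T satisfies (2) but not (1) then
6:          if SubCon(T) then 𝒞 ← 𝒞 ∪ {FindOneConcept(T)}
7: output 𝒞

Scan
1: 𝒞 ← {FindOneConcept(∅)}
2: for i = 1, ..., n do
3:    for each i-element subset T of X do
4:       if T does not satisfy (1) then
5:          if SubCon(T) then 𝒞 ← 𝒞 ∪ {FindOneConcept(T)}

FindOneConcept(T)
1: C ← T
2: for each x ∈ X do
3:    if SubCon(C ∪ {x}) then C ← C ∪ {x}
4: output C
```

Figure 1: Algorithm EnumSpernerFamily and procedure Scan

The pass through the $i$-element sets is *round $i$*. Line 1 is round 0, in which $\emptyset$ is visited. The orders of the "for each" loops are arbitrary, but the same for both procedures. A *seed* is a set passed to FindOneConcept.

Given a subconcept $T$, FindOneConcept returns a subconcept containing $T$. This subconcept is maximal, because an element that cannot be added to $C$ cannot be added to a superset of $C$ either. Hence both procedures keep $\mathcal C\subseteq\mathcal C^*$. Moreover, Scan grows every uncovered subconcept that it meets, so

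$$\text{once Scan has visited a subconcept, that subconcept is covered.}\tag{$*$}$$

**Lemma 3** *EnumSpernerFamily and Scan have the same sequence of seeds. Hence they add the same concepts in the same rounds.*

**Proof:** Both begin with the seed $\emptyset$. Suppose that they agree up to and including some seed, and let $\mathcal C$ be their common family just after it. While both hold this family, a set that Scan passes over cannot be a seed of EnumSpernerFamily, whose test is stricter. So it suffices to show that the next seed $T$ of Scan, if there is one, is reached by EnumSpernerFamily and satisfies (2).

Each $T-\{x\}$ with $x\in T$ is a subconcept that Scan visits before $T$, so by $(*)$ it lies in some $C_x\in\mathcal C$. Since $T$ is not covered, $x\notin C_x$. Thus $T$ satisfies (2). The same concepts serve for every proper subset $S$ of $T$: those with $x\in S$ give (2), and any one with $x\in T-S$ gives (1). So the while-test succeeds with $\mathcal C$ for every $i<|T|$, and $T$ is reached. ■

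**Theorem 4** *EnumSpernerFamily adds each $C\in\mathcal C^*$ to $\mathcal C$ in round $d_C$ or earlier.*

**Proof:** Take a set of size $d_C$ contained in $C$ and in no other target concept. By $(*)$, Scan has covered it by the end of round $d_C$, and only $C$ can cover it. Now apply Lemma 3. ■

**Corollary 5** *EnumSpernerFamily outputs $\mathcal C^*$, and its last round is exactly round $d+1$.*

**Proof:** The algorithm halts because $X$ has no $(n+1)$-element subset, and its output is $\mathcal C^*$ by Theorem 4. Let $r$ be its last round. By Proposition 2, the while-test asks whether $\mathrm{cl}(\mathcal C)$ shatters an $i$-element set. It failed for $i=r$ and $\mathcal C=\mathcal C^*$, so $d<r$. It succeeded for $i=r-1$ and some $\mathcal C\subseteq\mathcal C^*$, so $r-1\le d$. ■

For the time bound, we store each concept as a 0-1 array, and generate the $i$-element sets in lexicographic order in $O(i+1)$ time each.

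**Theorem 6** *The running time of EnumSpernerFamily is $O((d+1)|\mathcal C^*|n^{d+1})$.*

**Proof:** By Corollary 5, only sets of size at most $d+1$ are tested, each at most once in line 2 and once in line 5. There are at most $n^{d+1}+1$ such sets, since each non-empty one is the set of entries of a $(d+1)$-tuple.

To test $T$, compute $T-C$ for all $C\in\mathcal C$. Condition (1) says that $\emptyset$ occurs among these differences, and (2) says that every one-element subset of $T$ occurs. A test therefore takes $O((d+1)|\mathcal C^*|)$ time.

Finally, every seed after the first is uncovered and so yields a new concept. Thus FindOneConcept is called $|\mathcal C^*|$ times, at a cost of $O(n)$ each. ■

### 4.2 Relation to the Original Proof

Theorem 4, Corollary 5 and Theorem 6 are Theorem 11, Corollary 13 and Theorem 14 of [6], for the same algorithm and under the same hypotheses. The proof in [6] is the only earlier proof of these statements that we have seen. Its authors also treat the subject in a conference paper [7], whose text we could not consult.

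That proof rests on [6, Lemma 10], which states that every subconcept $T$ satisfies (1) or (2) before round $|T|$. The lemma is proved by contradiction. Elements are removed from a counterexample one at a time, and each removal moves the argument back to the value of $\mathcal C$ one round earlier. Each step also splits into two cases, according to whether the algorithm executed that round or had already halted.

Our proof needs neither this lemma nor its descent and case distinction. Scan executes every round and discards no uncovered subconcept, so $(*)$ holds by construction. The inductive step of Lemma 3 then concerns one set $T$ and one family $\mathcal C$, and the same concepts $C_x$ deal with the discarding rule and the halting rule together. The shattering criterion and the counting in Theorem 6 are essentially those of [6], except that we also account explicitly for the while-test.

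### 4.3 Relation to Transversal Enumeration

Let $\overline{\mathcal C}=\{X-C:C\in\mathcal C\}$. A set is uncovered exactly when it meets every member of $\overline{\mathcal C}$, that is, when it is a *transversal* of $\overline{\mathcal C}$. As observed in [6], line 5 of EnumSpernerFamily selects the minimal transversals, which makes the algorithm an instance of ALL_MSS [1].

**Remark 7** *The proof of Lemma 3 shows that the seeds are minimal transversals automatically, merely because sets are visited in order of size. Condition (2) in line 5 thus has no effect on what is found. It only saves queries whose answer would be 'no'.*

For explicitly given hypergraphs, Mary [4] showed that minimal transversals can be enumerated in incremental polynomial time when the VC dimension is bounded, and Schirneck [5] improved the delay when the minimal transversals have bounded size. Those results concern other algorithms and are not used here.
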